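\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptionA}{Assumption A}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A rate transition for the trend loadings of cointegrated continuous-time state space models with discrete permanent shocks}
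\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a cointegrated L\'evy-driven state space model sampled $n$ times at distance $h$, quasi-maximum likelihood theory gives the rate $n$ for the cointegration space and the rate $\sqrt n$ for the short-run parameters. One of the latter is the matrix that loads the L\'evy process on the common trends. We exhibit a class of models in which the best possible rate for this loading depends on $h$. The $c$ trends are driven by a centered compound Poisson process on $\Z^m$, $m>c$, with a known, finitely supported L\'evy measure. The stationary part is driven by the same jumps and by non-degenerate Brownian noise. The parameter space is compact and keeps the jump types apart, and the true loading satisfies a Diophantine condition which holds for almost every matrix. For every sufficiently small fixed $h$ we construct an estimator of the loading that converges at rate $n$ to a mixed normal law, and this rate is optimal. For every sufficiently large fixed $h$, in the same continuous-time model, no estimator is faster than $\sqrt n$ in the local minimax sense. Both results follow from one multiscale decoding procedure, applied first to the data and then to their Fourier dual.
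\end{abstract}

\noindent\emph{Keywords:} Cointegration, Diophantine approximation, Hellinger distance, MCARMA process, minimax lower bound, state space model, super-consistency.

\section{Introduction}

We study the best possible rates of estimation in cointegrated continuous-time linear state space models. By Fasen-Hartmann and Scholz \cite{FS1}, the output of such a model, with the trend started at zero, can be written as
\begin{equation}\label{eq:source}
 Y(t)=C_1B_1L(t)+Y_{st}(t),\qquad t\ge0 .
\end{equation}
Here $L$ is a L\'evy process, the matrices $C_1\in\R^{d\times c}$ and $B_1$ have rank $c$, and $Y_{st}$ is the stationary output of a stable state space model $(A_2,B_2,C_2,L)$. The matrix $C_1$ determines the cointegration space. The \emph{loading} $B_1$ turns the shocks into the $c$ common trends. The data are $Y(h),\dots,Y(nh)$ for a fixed $h>0$.

In \cite{FS2} the same authors analyze the quasi-maximum likelihood (QML) estimator. They treat $C_1$ as the long-run parameter and obtain for it the rate $n$ and a mixed normal limit. All other matrices, including $B_1$, are short-run parameters, with rate $\sqrt n$ and a normal limit. These rates depend neither on $h$ nor on the law of $L$. Yet $B_1$ multiplies the integrated process in \eqref{eq:source} just as $C_1$ does, and a regression would estimate it at rate $n$ if $L$ were observed. This raises the question whether $\sqrt n$ is a limit of the model or only of the Gaussian likelihood.

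The efficiency theory of cointegration, see Phillips \cite{Phillips}, Saikkonen \cite{Saikkonen} and Jeganathan \cite{Jeganathan}, concerns the cointegrating vectors in models that are Gaussian, have smooth innovation densities, or are treated by second order methods. Chambers \cite{Chambers} studies how sampling affects their asymptotic variance. These works do not address the loading.

The closest results come from another area. If noisy observations scatter around the multiples of an unknown unit, the unit can be estimated from a periodogram, and faster than $\sqrt n$ when the multiples grow; see Kendall \cite{Kendall} and Quinn, Clarkson and McKilliam \cite{QCM}. This needs a signal that lies on a lattice. A trend with jumps $\pm1$ and $\pm\sqrt2$ takes values in a dense subgroup of $\R$, and no non-trivial character removes it. Integers can still be recovered from a generic real combination when their range is bounded and the noise is small relative to that range, as in Motahari et al.\ \cite{Motahari}. For a random walk the range grows while the noise stays fixed. Tracking a random walk in noise is studied, for different observation schemes and known parameters, by Kim and Lamacraft \cite{KimLamacraft} and McCulloch and Nahum \cite{McCullochNahum}.

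We show that the answer can depend on the sampling distance. Let $L$ consist of a compound Poisson process on $\Z^m$, $m>c$, and a Brownian motion, and let only the jumps have a permanent effect. Under Assumption A below, and for a Diophantine loading, there are $0<h_1\le h_2<\infty$ with the following properties.
\begin{itemize}
\item For fixed $h<h_1$ the loading behaves like a long-run parameter. It can be estimated at rate $n$, with a mixed normal limit, although $C_1$ and the stationary part are unknown (Theorem \ref{thm:fast}). No faster rate is possible (Proposition \ref{prop:n}).
\item For fixed $h>h_2$ the rate $\sqrt n$ of \cite{FS2} cannot be improved in any direction of the loading, even if all other parameters are known (Theorem \ref{thm:slow}).
\end{itemize}
Lower bounds are meant in the local minimax sense. The observations have a smooth positive density for every $h$, so the fast rate is not caused by atoms or singularities of their law. We know of no earlier estimator of such a loading that is faster than $\sqrt n$, and of no earlier lower bound for it.

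The upper bound rests on a procedure that corrects rare integer errors on a sequence of growing scales. Hierarchical error correction of this kind goes back to G\'acs \cite{Gacs} and was used for synchronization problems by Abbe et al.\ \cite{Abbe}. For the lower bound we write the square root of the likelihood as the norm of a Fourier series and choose its phase. This is the purification idea of Uhlmann \cite{Uhlmann}, used for information bounds by Escher et al.\ \cite{Escher}. It reduces the lower bound to a second decoding problem, which the same procedure solves when $h$ is large. A Fourier link between a lattice and the decoding of its dual also underlies Regev \cite{Regev}, and the resulting picture resembles the duality of Aubry and Andr\'e \cite{AubryAndre} for quasi-periodic operators. We use these ideas but none of the theorems in these papers.

Section \ref{sec:model} introduces the model and shows that the rate $n$ is never exceeded. Section \ref{sec:fast} treats small and Section \ref{sec:slow} large sampling distances. Section \ref{sec:example} gives a bivariate example that is also covered by \cite{FS2}, and Section \ref{sec:conclusion} concludes. The decoding procedure is in Appendix \ref{sec:aux}.

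\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean and the operator norm, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. The Hellinger distance is given by $d_H(P,Q)^2=\int(\sqrt{\dif P}-\sqrt{\dif Q})^2$. The total variation distance satisfies $d_{TV}\le d_H$. Further, $d_H^2$ is jointly convex, does not increase under Markov kernels, and is at most the Kullback--Leibler divergence. A stationary sequence is \emph{exponentially mixing with constant $a$} if its strong mixing coefficients satisfy $\alpha(l)\le a\e^{-l/a}$. The letter $\fC$ stands for positive constants that are independent of $n$.

\section{State space models with discrete permanent shocks}\label{sec:model}

\subsection{Parametric model}

Let $N$ be a compound Poisson process on $\Z^m$ and $W$ an independent standard Brownian motion, both indexed by $\R$. We take $L=(N^\T,W^\T)^\T$, $B_1=(B,0)$ and $B_2=(B_N,B_W)$ in \eqref{eq:source}. Thus
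\begin{equation}\label{eq:model}
 Y(t)=\Gamma N(t)+C_2X_{st}(t),\qquad
 X_{st}(t)=\int_{-\infty}^t\e^{A_2(t-s)}\big(B_N\,\dif N(s)+B_W\,\dif W(s)\big),
\end{equation}
with $\Gamma:=C_1B$ and $Y_{st}=C_2X_{st}$. A jump $x$ of $N$ has the permanent effect $\Gamma x$ and the immediate effect $\Xi x$, where $\Xi:=\Gamma+C_2B_N$. The parameter is $\vt=(C_1,B,A_2,B_N,B_W,C_2)\in\Theta$, and $\P^n_\vt$ is the law of $(Y(h),\dots,Y(nh))$.

\begin{assumptionA}
Let $1\le c<\min(d,m)$.
\begin{itemize}
\item[(A1)] The L\'evy measure $\rho$ of $N$ is known. Its support is finite and generates the group $\Z^m$, and $\sum_x x\rho(x)=0$. We put $\mathcal S:=\operatorname{supp}\rho\cup\{0\}$.
\item[(A2)] $\Theta$ is compact. For every $\vt\in\Theta$ the first $c$ rows of $C_1$ form the identity matrix, $B\in\R^{c\times m}$ has rank $c$, the spectrum of $A_2$ lies in the open left half-plane, $(A_2,B_W)$ is controllable, and $C_2$ has rank $d$.
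\item[(A3)] The sets $\{\Gamma_\vt x:\vt\in\Theta\}$, $x\in\mathcal S$, are pairwise disjoint, and so are the sets $\{\Xi_\vt x:\vt\in\Theta\}$, $x\in\mathcal S$.
\end{itemize}
\end{assumptionA}

Assumption A is in force in Sections \ref{sec:model}--\ref{sec:slow}. By (A2), $B$ consists of the first $c$ rows of $\Gamma$. Condition (A3) fixes the labels of the jump types. It holds on a neighborhood of any parameter at which $\Gamma$ and $\Xi$ are injective on $\mathcal S$, and it is needed only for the upper bound.

\begin{definition}
Let $\kappa\in(0,1]$ and $\tau\in\N$. A matrix $B\in\R^{c\times m}$ is \textbf{$(\kappa,\tau)$-Diophantine} if
\[
 |Bv|\ge\kappa|v|^{-\tau}\quad\text{and}\quad
 \operatorname{dist}(v,B^\T\R^c)\ge\kappa|v|^{-\tau}\qquad\text{for all }v\in\Z^m\setminus\{0\}.
\]
\end{definition}

\begin{remark}
Almost every $B$ is $(\kappa,m)$-Diophantine for some $\kappa$. To see this, give $B$ independent standard normal entries. A uniformly chosen unit vector $z\in\ker B$ is then uniform on the sphere, and $\operatorname{dist}(v,B^\T\R^c)\ge|\langle v,z\rangle|$. Each of $|Bv|$ and $|\langle v,z\rangle|$ is almost surely positive, and is smaller than $|v|^{-m}$ with probability at most $\fC|v|^{-m-1}$. The Borel--Cantelli lemma gives the claim.
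\end{remark}

\subsection{A bound for all sampling distances}

Let $Y^W_{st}$ be the part of $Y_{st}$ that is driven by $W$.

\begin{lemma}\label{lem:basic}
The following statements hold uniformly in $\vt\in\Theta$.
\begin{itemize}
\item[(a)] For each $h>0$ there is a $\sigma>0$ such that the covariance matrix of $(Y^W_{st}(kh))_{k\le n}$ dominates $\sigma^2I_{nd}$ for all $n$. One value of $\sigma$ serves for all $h\ge1$.
\item[(b)] Every moment of $X_{st}(0)$ is bounded. The $\sigma$-fields generated by $X_{st}$ and the increments of $N$ on $(-\infty,0]$ and on $[t,\infty)$ have strong mixing coefficient at most $\fC\e^{-t/\fC}$.
\end{itemize}
\end{lemma}
\begin{proof}
The matrix $\Sigma_h=\int_0^h\e^{A_2s}B_WB_W^\T\e^{A_2^\T s}\dif s$ is positive definite and increases with $h$. The spectral density of $(Y^W_{st}(kh))_k$, multiplied by $2\pi$, dominates $\lambda_{\min}(\Sigma_h)(1+|\e^{A_2h}|)^{-2}C_2C_2^\T$. This gives (a).

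The moment bounds in (b) hold because the jumps are bounded and $|\e^{A_2t}|\le\fC\e^{-t/\fC}$. For $t\ge1$, the laws of $X_{st}(t)$ given $X_{st}(0)=x$ and given $X_{st}(0)=x'$ differ by the translation $\e^{A_2t}(x-x')$. Both have the convolution factor $\mathcal N(0,\Sigma_1)$, so their total variation distance is at most $\fC\e^{-t/\fC}|x-x'|$. The Markov property finishes the proof.
\end{proof}

\begin{proposition}\label{prop:n}
Let $h>0$. If $\vt',\vt''$ agree with a point of $\Theta$ except for $C_1$ and $B$, then
\[ d_H(\P^n_{\vt'},\P^n_{\vt''})^2\le\fC n^2|\Gamma'-\Gamma''|^2 . \]
\end{proposition}
\begin{proof}
Given $N$, both laws are Gaussian with the same covariance matrix. By convexity and Lemma \ref{lem:basic}(a), $d_H^2\le(2\sigma^2)^{-1}\sum_{k\le n}\E|(\Gamma'-\Gamma'')N(kh)|^2$.
\end{proof}

\begin{remark}\label{rem:lecam}
We recall Le Cam's two-point argument. Suppose that $d_H(P,Q)\le1/2$ and that a real parameter takes values at distance $\delta$ under $P$ and $Q$. The two error probabilities of any test add up to at least $1/2$. Hence every estimator errs by at least $\delta/2$ with probability at least $1/4$ under $P$ or under $Q$. Proposition \ref{prop:n} therefore excludes rates faster than $n$ for both $B$ and $C_1$.
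\end{remark}

\section{Super-consistency for small sampling distances}\label{sec:fast}

\begin{theorem}\label{thm:fast}
Let Assumption A hold and fix $\kappa,\tau$. There is an $h_1>0$ such that for each fixed $h<h_1$ there are estimators $\wh\Gamma_n$, which use only the data and $h,\rho,\Theta,\kappa,\tau$, with the following properties. Let $\vt^0\in\Theta$ have a $(\kappa,\tau)$-Diophantine loading $B^0$.
\begin{itemize}
\item[(a)] If $\vt_n\in\Theta$ and $\Gamma_{\vt_n}-\Gamma^0=O(n^{-1/4})$, then $n(\wh\Gamma_n-\Gamma_{\vt_n})$ is tight under $\P^n_{\vt_n}$.
\item[(b)] Under $\P^n_{\vt^0}$, the sequence $n(\wh\Gamma_n-\Gamma^0)$ converges weakly to a centered mixed normal law.
\end{itemize}
\end{theorem}

\begin{corollary}
In this setting the first $c$ rows $\wh B_n$ of $\wh\Gamma_n$ satisfy $\wh B_n-B^0=O_p(n^{-1})$. By (a) and Remark \ref{rem:lecam}, they attain the optimal local minimax rate.
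\end{corollary}

\subsection{Proof of Theorem \ref{thm:fast}}

We first need a rough estimator.

\begin{lemma}\label{lem:pilot}
For every $h>0$ there is an estimator $\Gamma_n^*$ with $\Gamma_n^*-\Gamma=o_p(n^{-1/4})$ uniformly on $\Theta$.
\end{lemma}
\begin{proof}
Let $s=|\operatorname{supp}\rho|$ and $\chi_r(\Gamma)=\sum_x\rho(x)(\Gamma x)^{\otimes r}$, and put $\chi=(\chi_r)_{4\le r\le4s+3}$. Take distinct non-zero points $z_0,\dots,z_k\in\R^d$ with $k<2s$. Multiply $|z|^4\prod_{i=1}^k|z-z_i|^2$ by an affine function. The product has only terms of degrees $4,\dots,4s+3$. It vanishes together with its gradient at $z_1,\dots,z_k$, while its value and gradient at $z_0$ can be prescribed.

Prescribing values shows that $\chi(\Gamma)$ determines the image of $\rho$ under $\Gamma$, and hence $\Gamma$ by (A1) and (A3). Prescribing gradients shows that the derivative of $\chi$ at $\Gamma$ annihilates a matrix $E$ only if $Ex=0$ on $\mathcal S$, that is, only if $E=0$. By compactness,
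\begin{equation}\label{eq:bilip}
 |\Gamma_{\vt}-\Gamma_{\vt'}|\le\fC|\chi(\Gamma_\vt)-\chi(\Gamma_{\vt'})|,\qquad\vt,\vt'\in\Theta .
\end{equation}

Put $f(u)=C_2\e^{A_2u}B_N$. For $r\ge3$ the $r$th cumulant tensor of $Y(t)-Y(0)$ is
\[
 \sum_x\rho(x)\Big[\int_0^t\big((\Gamma+f(u))x\big)^{\otimes r}\dif u+\int_0^\infty\big((f(t+u)-f(u))x\big)^{\otimes r}\dif u\Big]
 =t\chi_r(\Gamma)+c_r(\vt)+O(\e^{-t/\fC}),
\]
where $c_r(\vt)$ does not depend on $t$. Let $\ell=\lceil\log^2n\rceil$. By Lemma \ref{lem:basic}(b) and Davydov's covariance inequality, the empirical moments of the differences at lags $\ell$ and $2\ell$ have errors $O_p(n^{-1/2}\log^{\fC}n)$. The same is then true of the empirical cumulants. Subtracting those at lag $\ell$ from those at lag $2\ell$ and dividing by $\ell h$ gives $\wh\chi=\chi(\Gamma)+O_p(n^{-1/2}\log^\fC n)$. Let $\Gamma_n^*$ minimize $|\wh\chi-\chi(\Gamma_\vt)|$ over $\Theta$ and apply \eqref{eq:bilip}.
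\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Let $h\le1$ and $g=\lceil1/h\rceil$, so that $gh\in[1,2]$. The numbers $\nu$ and $q$ are those of Proposition \ref{prop:decode}. We write $\Gamma$ for $\Gamma_{\vt_n}$.

\textbf{Step 1: reading off the jumps.} The increments over $((k-1)h,kh]$ satisfy
\[
 \Delta Y_k=\Xi\,\Delta N_k+r_k,\qquad r_k=C_2A_2\int_{(k-1)h}^{kh}X_{st}(u)\,\dif u+C_2B_W\Delta W_k ,
\]
and $\|r_k\|_p\le\fC_p\sqrt h$ for every $p$. Let $2\delta_0>0$ be the least distance between the sets $\{\Xi_\vt x:\vt\in\Theta\}$, $x\in\mathcal S$. Let $\wh x_k$ be the $x$ whose set is nearest to $\Delta Y_k$. Then $\wh x_k=\Delta N_k$ if the interval contains at most one jump and $|r_k|<\delta_0$. Put
\[
 \xi_l=\sum_{(l-1)g<k\le lg}(\Delta N_k-\wh x_k),\qquad K_l=\xi_1+\dots+\xi_l .
\]
Since $\P(|r_k|\ge\delta_0)\le\fC h^{2q}$, we get $\P(\xi_l\ne0)\le\fC gh^2\le\fC h$. Moreover, $|\xi_l|$ is at most a constant times the number of jumps in an interval of length $2$ plus the number of the $g$ indices with $|r_k|\ge\delta_0$. Hence $\|\xi_l\|_{2q}\le\fC$. These constants do not depend on $h$ or $\vt$.

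\textbf{Step 2: removing the accumulated errors.} Following Le Cam's discretization device, round $\Gamma_n^*$ to a point $\wt\Gamma$ of the grid $n^{-1/4}\Z^{d\times m}$. With probability tending to one, $\wt\Gamma$ is one of a bounded number of deterministic points at distance $O(n^{-1/4})$ from $\Gamma$. In all bounds in probability we may therefore treat $\wt\Gamma$ as deterministic. For $l\le n_1:=\lfloor n/g\rfloor$ we observe
\[
 X_l:=Y(lgh)-\wt\Gamma\sum_{k\le lg}\wh x_k=\wt\Gamma K_l+Y_{st}(lgh)+(\Gamma-\wt\Gamma)N(lgh).
\]
This has the form \eqref{eq:obs} with $\Lambda=\wt\Gamma$, $u_l=Y_{st}(lgh)$ and $\|w_l\|_{2q}=O(n^{-1/4})=o(n^{-2/\nu})$. By Lemma \ref{lem:basic}(b) and Step 1, the mixing and moment conditions of Proposition \ref{prop:decode} hold for large $n$, with a constant $a$ that is independent of $h$ and $\vt$. Since $|\Gamma^0v|\ge|B^0v|$, Remark \ref{rem:stable} gives condition (i) with $\kappa/2$. We now choose $h_1\le1$ so that $\P(\xi_l\neq0)\le p_*$ for $h<h_1$.

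Let $\wh K_l$ be the output of the proposition. Put $\wh N_0=0$ and $\wh N_l=\sum_{k\le lg}\wh x_k+\wh K_l$. Then $N(lgh)-\wh N_l=K_l-\wh K_l$, so \eqref{eq:decomp} yields $\|N(lgh)-\wh N_l\|_2\le\fC$ and
\begin{equation}\label{eq:regr}
 Y(lgh)=\Gamma(K_1+Z)+\Gamma\wh N_l+V_l+\Gamma R_l,\qquad V_l:=Y_{st}(lgh)+\Gamma\sum_{j=0}^Jd^{(j)}_l .
\end{equation}

\textbf{Step 3: the estimator and its rate.} Let $H$ be the largest multiple of $T_J$ with $(2m+1)H\le n_1$. Then $n/H\to g(2m+1)$. For $s=0,\dots,2m$ let $\bar Y_s,\bar N_s,\bar V_s,\bar R_s$ be the averages of $Y(lgh),\wh N_l,V_l,R_l$ over the stretch $sH<l\le(s+1)H$. Put $D_s=\wh N_{(s+1)H}-\wh N_{sH}$. We define $\wh\Gamma_n$ by solving
\[
 \bar Y_s=\wh y+\wh\Gamma_n\bar N_s+\wh G D_s,\qquad s=0,\dots,2m,
\]
for $(\wh y,\wh\Gamma_n,\wh G)$, and set $\wh\Gamma_n=\wt\Gamma$ if the system is singular. As in \cite{Phillips,Saikkonen}, the increments serve to remove the endogeneity.

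All $T_j$, $j\le J$, divide $H$, so $\E\bar V_s$ does not depend on $s$. Put $y=\Gamma(K_1+Z)+\E\bar V_0$ and $\zeta_{n,s}=\sqrt H(\bar V_s-\E\bar V_s+\Gamma\bar R_s)$. Then \eqref{eq:regr} gives
\begin{equation}\label{eq:system}
 \big(\sqrt H(\wh y-y),\;H(\wh\Gamma_n-\Gamma),\;H\wh G\big)\,\mathcal D_n=(\zeta_{n,0},\dots,\zeta_{n,2m}),
\end{equation}
where column $s$ of the square matrix $\mathcal D_n$ stacks $1$, $H^{-1/2}\bar N_s$ and $H^{-1/2}D_s$.

By Donsker's theorem, $\mathcal D_n$ converges weakly to the matrix $\mathcal D$ whose column $s$ stacks $1$, $\int_s^{s+1}W_1(u)\dif u$ and $W_1(s+1)-W_1(s)$. Here $W_1$ is a non-degenerate Brownian motion in $\R^m$. The random entries of $\mathcal D$ have a joint density, because the increments and the areas of the Brownian bridges on the unit intervals are independent. Thus $\mathcal D$ is almost surely invertible.

The sum of $d^{(j)}_l$ over a block of length $T_j$ has $L^4$-norm at most $\fC$. Lemma \ref{lem:moment} therefore gives
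\begin{equation}\label{eq:levels}
 \Big\|H^{-1/2}\sum_{sH<l\le(s+1)H}\big(d^{(j)}_l-\E d^{(j)}_l\big)\Big\|_2\le\fC T_j^{-1/2}.
\end{equation}
These bounds are summable in $j$. The same lemma handles $Y_{st}$, and $\|R_l\|_4\le\fC/n_1$. Hence $\|\zeta_{n,s}\|_2\le\fC$, and (a) follows from \eqref{eq:system}.

\textbf{Step 4: the limit law.} Let $\vt_n=\vt^0$. Then $\xi_l$ and $u_l$ do not depend on $n$. Let $d^{(j),0}_l$ be the variables that the construction in Appendix \ref{sec:aux} produces for $\Lambda=\Gamma^0$ and $w=0$.

Each decision in that construction locates a difference of two piece means relative to finitely many spheres or hyperplanes. For $\Lambda=\Gamma^0$ and $w=0$, such a difference is the sum of a difference of means of $Y_{st}$ and a vector from the countable set $\Gamma^0\mathbb Q^m$. The first summand has a density by Lemma \ref{lem:basic}(a). So almost surely no decision is a tie. Induction on $j$ shows that, for fixed $j$ and $l$, almost surely $d_l^{(j)}=d_l^{(j),0}$ for all large $n$. Both variables are bounded in $L^{2q}$ by (I3) in the appendix, so their difference tends to zero in $L^4$. By Lemma \ref{lem:moment}, replacing $d^{(j)}$ by $d^{(j),0}$ changes the normalized sum in \eqref{eq:levels} by $o_p(1)$.

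Fix $j_0$ and put $V^{j_0}_l=Y_{st}(lgh)+\Gamma^0\sum_{j\le j_0}d_l^{(j),0}$. We have shown that $\zeta_{n,s}$ equals the centered normalized sum of $V^{j_0}$ over stretch $s$, up to $o_p(1)$ and a term of $L^2$-norm at most $\fC T_{j_0+1}^{-1/2}$. This approximation does not involve $\wt\Gamma$, so it also holds in probability for the random grid point.

The sums of $V^{j_0}$ and the increments of $N$ over blocks of length $T_{j_0}$ form a stationary, exponentially mixing sequence with finite fourth moments. Such sequences obey the central limit theorem (Ibragimov \cite[Theorem 1.7]{Ibragimov}), and normalized sums over disjoint intervals are asymptotically independent. By \eqref{eq:levels}, the limiting covariance matrices converge as $j_0\to\infty$. Consequently, jointly with $\mathcal D_n$,
\[ \zeta_{n,s}\xrightarrow{\ w\ }W_2(s+1)-W_2(s),\qquad s=0,\dots,2m, \]
where $(W_1,W_2)$ is a Brownian motion. Write $W_2=GW_1+W_3$ with a constant matrix $G$ and $W_3$ independent of $W_1$. In \eqref{eq:system} the term $GW_1$ affects only the last block. So $H(\wh\Gamma_n-\Gamma^0)$ converges weakly to the middle block of $(W_3(s+1)-W_3(s))_{s=0}^{2m}\,\mathcal D^{-1}$. Given $W_1$, this matrix is centered normal.
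\end{proof}

\section{Optimality of the rate $\sqrt n$ for large sampling distances}\label{sec:slow}

\begin{theorem}\label{thm:slow}
Let (A1) and (A2) hold and fix $\kappa,\tau$. There is an $h_2<\infty$ such that the following holds for each fixed $h>h_2$ and each $\vt^0\in\Theta$ with a $(\kappa,\tau)$-Diophantine loading $B^0$. If $n$ is large, and $\vt',\vt''$ agree with $\vt^0$ except for loadings $B',B''$ within distance $n^{-1/4}$ of $B^0$, then
\[ d_H(\P^n_{\vt'},\P^n_{\vt''})^2\le\fC n|B'-B''|^2 . \]
\end{theorem}

Remark \ref{rem:lecam} turns this into a lower bound for estimators.

\begin{corollary}
In this setting let $E\in\R^{c\times m}$, and let $\P^n_t$ be the law with loading $B^0+tE$ and all other parameters as in $\vt^0$. There is an $\epsilon>0$ such that for all large $n$
\[
 \inf_{\wh t}\;\max_{t\in\{0,\,2\epsilon/\sqrt n\}}\P^n_t\big(\sqrt n\,|\wh t-t|\ge\epsilon\big)\ge\frac14 ,
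\]
where the infimum runs over all estimators.
\end{corollary}

\begin{remark}
Some arithmetic condition is necessary. Suppose that $B_N=0$ and that $B^0$ has rational entries. Choose $u\ne0$ such that $M_k:=u(B^0N(kh))_1\in2\pi\Z$ for all $k$, and put $U_k=u(Y_{st}(kh))_1$. Under the loading $(1+\delta)B^0$,
\[
 \frac1n\sum_{k\le n}\sin\big(u(Y(kh))_1\big)=\frac1n\sum_{k\le n}\sin(U_k+\delta M_k)
 =\delta\,\E[\cos U_1]\,\frac1n\sum_{k\le n}M_k+O_p\big(n^{-1/2}+\delta+n\delta^2\big).
\]
Multiplied by $n^{1/4}$, this tends to zero for $\delta=0$ and to a non-degenerate normal law for $\delta=n^{-3/4}$. The two laws are thus asymptotically singular, and the bound of Theorem \ref{thm:slow} fails for every $h$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:slow}}

We cannot reveal the jumps to the statistician, because that allows the rate $n$. The first lemma bounds the Hellinger distance without revealing them. Let $\mathbb T=\R/2\pi\Z$. Densities on $\mathbb T^r$ refer to the uniform distribution.

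\begin{lemma}\label{lem:dual}
Let $x$ have law $\mu$ on $\Z^r$, with $\sum_x\sqrt{\mu(x)}<\infty$, and let $\lambda:\Z^r\to\R^k$ be any map. Let $P_s$ be the law of $\lambda(x)+\sigma\varepsilon+s$, where $\varepsilon\sim\mathcal N(0,I_k)$ is independent of $x$. Let $p\sim\mathcal N(0,(4\sigma^2)^{-1}I_k)$, and given $p$ let $\theta\in\mathbb T^r$ have the density
\[ \Big|\sum_x\sqrt{\mu(x)}\,\e^{\ii\langle\theta,x\rangle-\ii\langle p,\lambda(x)\rangle}\Big|^2 . \]
Then $d_H(P_0,P_s)^2\le\E\big(\langle s,p\rangle-f(\theta)\big)^2$ for all $s\in\R^k$ and all measurable $f:\mathbb T^r\to\R$.
\end{lemma}
\begin{proof}
Let $\psi$ be the square root of the density of $\sigma\varepsilon$ and $\wh\psi$ its unitary Fourier transform. Then $|\wh\psi|^2$ is the density of $p$. Put
\[ \Psi(y,\theta)=\sum_x\sqrt{\mu(x)}\,\psi(y-\lambda(x))\,\e^{\ii\langle\theta,x\rangle}. \]
By Parseval's identity, the norm of $\Psi(y,\cdot)$ in $L^2(\mathbb T^r)$ is the square root of the density of $P_0$ at $y$. Multiplication by $\e^{\ii f}$ preserves this norm. The reverse triangle inequality gives
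\[ d_H(P_0,P_s)^2\le\iint\big|\Psi(y,\theta)-\e^{\ii f(\theta)}\Psi(y-s,\theta)\big|^2\,\dif y\,\dif\theta . \]
The Fourier transform of $\Psi$ in $y$ is $\wh\psi(p)\sum_x\sqrt{\mu(x)}\e^{\ii\langle\theta,x\rangle-\ii\langle p,\lambda(x)\rangle}$. Its squared modulus is the joint density of $(p,\theta)$. By Plancherel's theorem the double integral equals $\E|1-\e^{\ii(f(\theta)-\langle s,p\rangle)}|^2$, and $|1-\e^{\ii u}|\le|u|$.
\end{proof}

We next describe the pair $(p,\theta)$ that will arise. Let $h\ge1$, take $\sigma$ from Lemma \ref{lem:basic}(a), and put $\Phi=\e^{A_2h}$. Select either the first or the second third of every sampling interval, and call it the \emph{hidden} third. Let $x_i$ be the increment of $N$ over the $i$th hidden third, and let $\gamma_i=\int\e^{A_2(ih-u)}B_N\,\dif N(u)$, the integral being taken over that third. The law $\mu$ of $x_i$ is that of $N(h/3)$ and has exponential moments. Since $ih-u\ge h/3$,
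\begin{equation}\label{eq:gamma}
 \|\gamma_i\|_2\le\fC\e^{-h/\fC}.
\end{equation}
By disintegration we may write $\gamma_i=\gamma(x_i,\upsilon_i)$, where the $\upsilon_i$ are iid uniform variables independent of $(x_i)$. For a vector $Q$ put
\[ \mathcal A(\eta;Q,\upsilon)=\sum_x\sqrt{\mu(x)}\,\e^{\ii\langle\eta,x\rangle-\ii\langle Q,\gamma(x,\upsilon)\rangle},\qquad\eta\in(-\pi,\pi]^m, \]
and let $\mathcal L(Q)$ be the law with density $\E|\mathcal A(\cdot\,;Q,\upsilon_1)|^2$. Let $p_t$, $t\in\Z$, be iid $\mathcal N(0,(4\sigma^2)^{-1}I_d)$. For a loading $B$ define
\begin{equation}\label{eq:dualmodel}
 P_t=C_1^\T(p_1+\dots+p_t),\qquad Q_t=\sum_{l\ge0}(\Phi^\T)^lC_2^\T p_{t-l},\qquad\theta_t=B^\T P_t+\eta_t\pmod{2\pi},
\end{equation}
where, given $(p_t)$, the $\eta_t$ are independent with laws $\mathcal L(Q_t)$. Thus a Gaussian random walk is wound around a torus and observed with noise. This noise becomes small when $h$ becomes large.

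\begin{lemma}\label{lem:track}
There is an $h_2=h_2(\rho,\Theta,\kappa,\tau)$ such that for $h>h_2$, large $n$ and $|B-B^0|\le n^{-1/4}$ there are functions $\wh P_t$ of $\theta_1,\dots,\theta_n$ with $\sum_{t\le n}\E|\wh P_t-P_t|^2\le\fC n$.
\end{lemma}
\begin{proof}
Take $h$ so large that $|\Phi|\le1/2$ and $\|\gamma_1\|_2\le1$. The constants in this proof do not depend on $h$.

\textbf{Step 1: the noise.} By Parseval's identity, the squared $L^2$-distance between $\mathcal A(\cdot\,;Q,\upsilon)$ and $\mathcal A(\cdot\,;Q',\upsilon)$ is at most $|Q-Q'|^2\sum_x\mu(x)|\gamma(x,\upsilon)|^2$. Hence
\begin{equation}\label{eq:lip}
 d_{TV}\big(\mathcal L(Q),\mathcal L(Q')\big)\le\|\gamma_1\|_2\,|Q-Q'| .
\end{equation}
For $t>k$ the vector $Q_t-(\Phi^\T)^{t-k}Q_k$ depends only on $p_{k+1},\dots,p_t$. By \eqref{eq:lip}, the conditional law of $(p_t,\eta_t)_{t\ge k+l}$ given $(p_t,\eta_t)_{t\le k}$ is therefore within $2^{1-l}|Q_k|$ of a fixed law. So $(p_t,\eta_t)$ is stationary and exponentially mixing, uniformly in $h$.

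By \eqref{eq:gamma} and \eqref{eq:lip}, the total variation distance between the law of $\eta_t$ and $\mathcal L(0)$ tends to zero as $h\to\infty$. For a coordinate vector $e$, the mean of $\cos\langle\eta,e\rangle$ under $\mathcal L(0)$ is
\[ \sum_x\sqrt{\mu(x)\mu(x+e)}\ge1-d_{TV}\big(\mu,\mu(\cdot+e)\big). \]
By (A1), $e$ is an integer combination of the jump types. The numbers of jumps of the different types are independent Poisson variables with means proportional to $h$. Shifting such a variable by a fixed integer changes its law by $O(h^{-1/2})$ in total variation. Thus $\eta_t\to0$ in probability as $h\to\infty$, uniformly on $\Theta$.

\textbf{Step 2: unwrapping single steps.} Let $\Pi$ be the orthogonal projection onto $\ker B$, and put $\Lambda=2\pi\Pi$. We have $|\Pi v|=\operatorname{dist}(v,B^\T\R^c)$, and $\Pi$ is a Lipschitz function of $B$ near $B^0$. By Remark \ref{rem:stable}, $|\Lambda v|\ge\kappa|v|^{-\tau}$ for $0<|v|\le n^{1/\nu}$ and large $n$. Let $\delta_t\in(-\pi,\pi]^m$ represent $\theta_t-\theta_{t-1}$. Then
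\[ \delta_t=B^\T C_1^\T p_t+\eta_t-\eta_{t-1}+2\pi y_t,\qquad\Pi\delta_t=\Lambda y_t+\Pi(\eta_t-\eta_{t-1}), \]
where $y_t\in\Z^m$ and $\|y_t\|_{2q}\le\fC$. For a radius $R\ge1$ let $\wh y_t$ minimize $|\Pi\delta_t-\Lambda v|$ over $v\in\Z^m$ with $|v|\le R$. Put $\xi_t=y_t-\wh y_t$ and $\mathcal E_t=\{|\eta_t-\eta_{t-1}|\ge\kappa(2R)^{-\tau}/2\}$. For large $n$ we have $\xi_t=0$ whenever $|y_t|\le R$ and $\mathcal E_t$ fails. Hence
\[ \P(\xi_t\ne0)\le\P(|y_t|>R)+\P(\mathcal E_t),\qquad|\xi_t|\le2|y_t|+R\,\mathbf 1_{\mathcal E_t}. \]
We choose the constants in the following order. First fix $a\ge\max(2\|y_t\|_{2q}+1,\,2\pi\sqrt m)$ such that $(p_t,\eta_t,\eta_{t-1})$ is exponentially mixing with constant $a$. Take $p_*$ from Proposition \ref{prop:decode}. Next choose $R$ with $\P(|y_t|>R)\le p_*/2$. Finally, by Step 1, choose $h_2$ such that $\P(\mathcal E_t)\le\min(p_*/2,R^{-2q})$ for $h>h_2$. Then $\P(\xi_t\ne0)\le p_*$ and $\|\xi_t\|_{2q}\le a$.

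\textbf{Step 3: removing the accumulated errors.} Let $\varphi_1\in(-\pi,\pi]^m$ represent $\theta_1$, and put $\varphi_t=\varphi_{t-1}+\delta_t-2\pi\wh y_t$. Then
\[ \varphi_t=B^\T P_t+\eta_t+2\pi K_t,\qquad K_t\in\Z^m,\quad K_t-K_{t-1}=\xi_t,\quad\|K_1\|_2\le\fC . \]
Proposition \ref{prop:decode} applies to $X_t=\Pi\varphi_t=\Lambda K_t+\Pi\eta_t$ with $w=0$. It gives $\|K_t-\wh K_t\|_2\le\fC$ for $t\le n'$. For these $t$, the estimator $\wh P_t=(BB^\T)^{-1}B(\varphi_t-2\pi\wh K_t)$ has bounded mean squared error. For the fewer than $T_J$ remaining indices put $\wh P_t=\wh P_{n'}$, which has mean squared error at most $\fC T_J$. Since $T_J^2\le n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
By Lemma \ref{lem:basic}(a) we may replace $(Y^W_{st}(kh))_{k\le n}$ by $\sigma\varepsilon$ with $\varepsilon$ standard normal. The original data are recovered by adding independent Gaussian noise whose law does not depend on the loading.

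We change the loading from $B'$ to $B''$ in two stages. In the first stage we change it for the jumps in the second and last thirds, and the first third is hidden. In the second stage we change it for the jumps in the first third, and the second third is hidden. By the triangle inequality it suffices to bound each stage. In either stage the hidden increments $x_i$ keep one loading $B\in\{B',B''\}$. Let $x_i'$ be the increment of $N$ over those parts of the $i$th interval where the loading changes.

Condition on $(\upsilon_i)$ and on all jumps outside the hidden thirds, including those before time $0$. After subtracting a known vector, the two conditional laws are those of $\lambda(x)+\sigma\varepsilon$ and $\lambda(x)+\sigma\varepsilon+s$, where for $k\le n$
\[
 \lambda(x)_k=\sum_{i\le k}\big(C_1Bx_i+C_2\Phi^{k-i}\gamma(x_i,\upsilon_i)\big),\qquad s_k=C_1(B''-B')\sum_{i\le k}x_i' .
\]
We add one more noisy observation, which can only increase the Hellinger distance and which makes the dual model stationary. Choose a square matrix $S$ with $S^\T S=\sum_{l\ge1}(\Phi^\T)^lC_2^\T C_2\Phi^l$. Put $\lambda(x)_{n+1}=S\sum_{i\le n}\Phi^{n-i}\gamma(x_i,\upsilon_i)$ and $s_{n+1}=0$.

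Apply Lemma \ref{lem:dual} with the law $\mu^{\otimes n}$, and label time backwards by $t=n+1-i$. Write $p_1,\dots,p_n$ for the blocks of $p$ that belong to the observations $n,\dots,1$, and $p^+$ for the extra block. Then
\[
 \langle p,\lambda(x)\rangle=\sum_{t=1}^n\big(\langle B^\T P_t,x_t\rangle+\langle Q_t,\gamma(x_t,\upsilon_t)\rangle\big),\qquad
 \langle s,p\rangle=\sum_{t=1}^n\langle(B''-B')x_t',P_t\rangle ,
\]
where $Q_1=C_2^\T p_1+S^\T p^+$ and $Q_t=\Phi^\T Q_{t-1}+C_2^\T p_t$. The vector $S^\T p^+$ has the law of $\Phi^\T Q_0$ in \eqref{eq:dualmodel}. The density of $\theta$ in Lemma \ref{lem:dual} factorizes as $\prod_t|\mathcal A(\theta_t-B^\T P_t;Q_t,\upsilon_t)|^2$. After averaging over $(\upsilon_t)$, the sequence $(P_t,\theta_t)_{t\le n}$ therefore has the law \eqref{eq:dualmodel}, and it is independent of $(x_t')$.

Choose $f(\theta)=\sum_t\langle(B''-B')x_t',\wh P_t\rangle$, with $\wh P_t$ from Lemma \ref{lem:track}. The $x'_t$ are independent and centered. By convexity, the squared Hellinger distance of the stage is at most
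\[
 \E\Big(\sum_{t=1}^n\langle(B''-B')x_t',P_t-\wh P_t\rangle\Big)^2
 \le|B''-B'|^2\,\E|x_1'|^2\sum_{t=1}^n\E|P_t-\wh P_t|^2\le\fC n|B''-B'|^2 .\qedhere
\]
\end{proof}

\section{A bivariate state space model}\label{sec:example}

Let $d=m=2$ and $c=1$, and let $\rho$ put mass one on each of $\pm e_1,\pm e_2$. Consider
\[
 Y(t)=\begin{pmatrix}1\\ \vt_1\end{pmatrix}\vt_2\big(N_1(t)+\sqrt2N_2(t)\big)+Y_{st}(t),\qquad\dif Y_{st}(t)=-Y_{st}(t)\,\dif t+\dif W(t),
\]
with $(\vt_1,\vt_2)\in[-1,1]\times[1,1.3]$. Assumption A holds because $1.3<\sqrt2$. For $v\in\Z^2\setminus\{0\}$ the numbers $v_1^2-2v_2^2$ and $v_2^2-2v_1^2$ are non-zero integers. Hence $|v_1+\sqrt2v_2|$ and $|v_2-\sqrt2v_1|$ are at least $(\sqrt3|v|)^{-1}$, and every loading $\vt_2(1,\sqrt2)$ in this family is $(1/3,1)$-Diophantine.

At interior points the model also meets the assumptions of \cite{FS2}. Their conditions on the long-run parameter concern $C_{1,\vt_1}^{\perp\T}C_{1,\vt_1^0}=\pm(\vt_1-\vt_1^0)/\sqrt{1+\vt_1^2}$, whose only zero is simple. Their conditions on the short-run parameter hold because the Kalman filter and the innovation covariance determine the spectral density of the increments. Up to a term that is free of $\vt$, this density equals $(3h/\pi)\vt_2^2C_1C_1^\T$, which is injective in $\vt_2$ with non-zero derivative.

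The QML theory thus gives the rate $\sqrt n$ for $\vt_2$ at every $h$. By Theorem \ref{thm:slow} this rate is optimal for $h>h_2$. By Theorem \ref{thm:fast} and Proposition \ref{prop:n}, the optimal rate for $h<h_1$ is $n$. The same holds for $6\vt_2^2$, the variance of the common trend per unit of time.

\section{Conclusion}\label{sec:conclusion}

The matrices of a state space model do not by themselves decide which parameters can be estimated super-consistently. Under Assumption A, a Diophantine trend loading admits the rate $n$ at small sampling distances and nothing better than $\sqrt n$ at large ones. In this class the QML rate for the loading can therefore be improved by exactly the factor $\sqrt n$ in the first case, and not at all in the second.

Our arguments leave the range $h_1\le h\le h_2$ open. In particular, we do not prove that there is a single critical distance. The constants in the decoding procedure are very large, and we claim neither efficiency nor good finite sample behavior for the estimator.

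\appendix
\section{Auxiliary results}\label{sec:aux}

\subsection{A moment inequality}

For $p=2$ the next lemma follows from Davydov's covariance inequality \cite{Davydov}. For $p>2$ it is a special case of Shao and Yu \cite[Theorem 4.1]{ShaoYu}.

\begin{lemma}\label{lem:moment}
Let $p\ge2$ and let $(Z_i)$ be a centered stationary sequence of random vectors that is exponentially mixing with constant $a$. Then $\|Z_1+\dots+Z_k\|_p\le\fC\sqrt k\,\|Z_1\|_{2p}$, where $\fC$ depends only on $p$, $a$ and the dimension.
\end{lemma}

If a fixed function is applied to consecutive disjoint blocks of equal length of an exponentially mixing sequence, the result is exponentially mixing with the same constant.

\subsection{Correction of rare integer errors}

\begin{proposition}\label{prop:decode}
Let $\tau\in\N$, $\kappa\in(0,1]$ and $a\ge1$. Put $\nu=6\tau+9$, $\beta=16\nu^2+16$ and $q=2\beta\nu$. There are an integer $T_0\ge2$ and constants $p_*,\fC>0$, depending only on $\tau,\kappa,a$ and the dimensions, with the following property.

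Put $T_{j+1}=T_j^\nu$. For $n\ge T_1$ define $J$ by $T_{J+1}\le n<T_{J+2}$, and let $n'$ be the largest multiple of $T_J$ with $n'\le n$. Suppose that
\begin{equation}\label{eq:obs}
 X_k=\Lambda K_k+u_k+(w_1+\dots+w_k),\qquad K_k\in\Z^m,\qquad K_k-K_{k-1}=\xi_k\quad(k\ge2),
\end{equation}
where $\omega_k=(\xi_k,u_k,w_k)$ is stationary and exponentially mixing with constant $a$, and
\begin{itemize}
\item[(i)] $|\Lambda|\le a$, and $|\Lambda v|\ge\kappa|v|^{-\tau}$ for all $v\in\Z^m$ with $0<|v|\le n^{1/\nu}$;
\item[(ii)] $\|\xi_1\|_{2q}\le a$, $\|u_1\|_{2q}\le a$ and $\|w_1\|_{2q}\le an^{-2/\nu}$;
\item[(iii)] $\P(\xi_1\ne0)\le p_*$.
\end{itemize}
Then there are $\Z^m$-valued functions $\wh K_1,\dots,\wh K_{n'}$ of $\Lambda,X_1,\dots,X_{n'}$, not depending on the law of $(\omega_k)$, such that
\begin{equation}\label{eq:decomp}
 K_k-\wh K_k=K_1+Z+\sum_{j=0}^Jd^{(j)}_k+R_k,\qquad\|Z\|_4\le\fC,\quad\|d^{(j)}_k\|_4\le\frac{\fC}{T_j},\quad\|R_k\|_4\le\frac\fC n .
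\end{equation}
On each block $(i-1)T_j<k\le iT_j$, the vector $(d_k^{(j)})_k$ is one fixed function of the $\omega_k$ in that block.
\end{proposition}

\begin{remark}\label{rem:stable}
Suppose that $|\Lambda^0v|\ge\kappa|v|^{-\tau}$ for all $v\in\Z^m\setminus\{0\}$ and that $|\Lambda-\Lambda^0|=O(n^{-1/4})$. Since $(\tau+1)/\nu<1/6$, the lower bound in (i) holds for $\Lambda$ with $\kappa/2$ when $n$ is large.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:decode}]
The sets $\{(i-1)T_j+1,\dots,iT_j\}$, $i\ge1$, are the \emph{$j$-blocks}. For $j=0,\dots,J$ we construct estimates $\wh K^{(j)}_k$ and unobserved vectors $F^{(j)}_i,e^{(j)}_k\in\Z^m$ with
\[ K_k-\wh K^{(j)}_k=F^{(j)}_i+e^{(j)}_k\qquad\text{for $k$ in the $i$th $j$-block.} \]
Here $F^{(j)}$ is the persistent error and $e^{(j)}$ the local error. Put $\xi^{(j)}_i=F^{(j)}_i-F^{(j)}_{i-1}$ for $i\ge2$. We prove the following by induction.
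\begin{itemize}
\item[(I1)] $\wh K^{(j)}_1=0$, and on the first $i$ blocks $\wh K^{(j)}$ is a function of the $X_k$ in these blocks. On block $i$ the vector $e^{(j)}$ is a fixed function of the $\omega_k$ in that block. The variable $\xi^{(j)}_i$ is a fixed function of the $\omega_k$ in the blocks $i-1$ and $i$.
\item[(I2)] $\P(\xi^{(j)}_i\ne0)\le T_j^{-\beta}$.
\item[(I3)] $\|\xi^{(j)}_i\|_{2q}\le aT_j^2$ and $\|e^{(j)}_k\|_{2q}\le aT_j^2$.
\end{itemize}
For $j=0$ take $\wh K^{(0)}=0$, $F^{(0)}_i=K_{iT_0}$ and $e^{(0)}_k=d^{(0)}_k=K_k-K_{iT_0}$. Then (I1)--(I3) hold with $p_*=T_0^{-\beta-1}$.

Now let $j<J$, and abbreviate
\[ T=T_j,\qquad M=T^{\nu-1},\qquad D=6\nu,\qquad t=T^{-3\tau-1}. \]
In Steps 1--3 the constants depend neither on $j$ nor on $T_0$, and we take $T_0$ large enough for the stated inequalities.

\textbf{Step 1: construction.} At the end of the $i$th $j$-block we observe the residual
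\begin{equation}\label{eq:resid}
 X^{(j)}_i:=X_{iT}-\Lambda\wh K^{(j)}_{iT}=\Lambda F^{(j)}_i+u^{(j)}_i+(w_1+\dots+w_{iT}),\qquad u^{(j)}_i:=u_{iT}+\Lambda e^{(j)}_{iT}.
\end{equation}
The $I$th $(j+1)$-block contains $M$ indices $i$. Starting from its left end, form $(D+1)^2$ consecutive \emph{pieces}, each of $\lfloor M/(D+1)^2\rfloor$ indices, and average $X^{(j)}_i$ over each piece. Select the first piece whose mean is within $t$ of the means of each of the next $D$ pieces in the block. If there is none, select the first piece. Let $\ell_I$ be the mean of the selected piece.

For $I\ge2$ let $v_I$ minimize $|\ell_I-\ell_{I-1}-\Lambda v|$ over $v\in\Z^m$ with $|v|\le DT^3$, ties being broken in a fixed order. Put
\[ \wh K^{(j+1)}_k=\wh K^{(j)}_k+v_2+\dots+v_I\qquad\text{for $k$ in the $I$th $(j+1)$-block.} \]

Call a piece \emph{pure} if $F^{(j)}$ is constant on it. Among the selected piece and its $D$ successors take the first pure one, or the selected piece if none is pure. Let $i(I)$ be its first index. For $k$ in the $i$th $j$-block, inside the $I$th $(j+1)$-block, put
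\[
 F^{(j+1)}_I=F^{(j)}_{i(I)}-(v_2+\dots+v_I),\qquad d^{(j+1)}_k=F^{(j)}_i-F^{(j)}_{i(I)},\qquad e^{(j+1)}_k=e^{(j)}_k+d^{(j+1)}_k .
\]
This is a decomposition of the required form, and
\begin{equation}\label{eq:newxi}
 \xi^{(j+1)}_I=F^{(j)}_{i(I)}-F^{(j)}_{i(I-1)}-v_I .
\end{equation}

All decisions use only differences $X^{(j)}_i-X^{(j)}_{i'}$ and $F^{(j)}_i-F^{(j)}_{i'}$. By \eqref{eq:resid} and (I1), these are functions of the $\omega_k$ in the $j$-blocks $i',\dots,i$. This proves (I1) at level $j+1$. Both norms in (I3) at level $j+1$ are at most $2MaT^2+DT^3\le aT^{2\nu}$, which proves (I3).

\textbf{Step 2: a good event.} Consider the $(j+1)$-blocks $I-1$ and $I$. Call an index $i$ in their union, other than the first, a \emph{defect} if $\xi^{(j)}_i\ne0$. We claim that $\xi^{(j+1)}_I=0$ if the following four conditions hold.
\begin{itemize}
\item[(G1)] There are at most $D$ defects.
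\item[(G2)] $|\xi^{(j)}_i|\le T^3$ at every defect.
\item[(G3)] On every piece, the mean of $u^{(j)}_i$ is within $t/4$ of $\E u^{(j)}_1$.
\item[(G4)] The sum of $|w_k|$ over the two blocks is at most $t/4$.
\end{itemize}
By \eqref{eq:resid}, (G3) and (G4), there is a vector $z$, common to both blocks, such that the mean of each pure piece is within $t/2$ of $\Lambda F+z$. Here $F$ is the value of $F^{(j)}$ on that piece.

Split the pieces of either block into $D+1$ groups of $D+1$ consecutive pieces. By (G1) one group contains no defect, and the means in that group differ by at most $t$. So the selected piece does satisfy the selection condition. Again by (G1), it or one of its $D$ successors is pure. Hence $|\ell_I-\Lambda F^{(j)}_{i(I)}-z|\le3t/2$, and likewise for $I-1$.

Put $v^*=F^{(j)}_{i(I)}-F^{(j)}_{i(I-1)}$. We have shown that $|\ell_I-\ell_{I-1}-\Lambda v^*|\le3t$, and $|v^*|\le DT^3$ by (G1) and (G2). Since $2DT^3\le T_{j+1}\le n^{1/\nu}$, condition (i) gives
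\[ |\Lambda(v-v^*)|\ge\kappa(2DT^3)^{-\tau}>6t \]
for every other candidate $v$. Thus $v_I=v^*$, and \eqref{eq:newxi} proves the claim.

\textbf{Step 3: its probability.} If (G1) fails, there are $2\nu+1$ defects at mutual distances of at least $3$. By (I1), the corresponding events depend on stretches of $(\omega_k)$ that are at least $T$ apart. Since $2M\le T^{\beta/2}$, condition (G1) fails with probability at most
\[ (2M)^{2\nu+1}\big(T^{-\beta(2\nu+1)}+2\nu a\e^{-T/a}\big)\le\fC T^{-\beta\nu-1}. \]
By (I3) and Markov's inequality, (G2) fails with probability at most $\fC MT^{-q}$.

We have $\|u^{(j)}_i\|_{2q}\le2a^2T^2$. By Lemma \ref{lem:moment}, the centered mean of $u^{(j)}$ over a piece has $L^q$-norm at most $\fC T^2M^{-1/2}=\fC t/T$. The sum in (G4) has $L^q$-norm at most $2T_{j+1}an^{-2/\nu}\le2a/T_{j+1}\le2at/T$. So (G3) and (G4) fail with probability at most $\fC T^{-q}$. Altogether
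\[ \P(\xi^{(j+1)}_I\ne0)\le\fC T^{-\beta\nu-1}+\fC T^{\nu-q}\le T^{-\beta\nu}=T_{j+1}^{-\beta}. \]
This is (I2), and the induction is complete.

\textbf{Step 4: the decomposition.} By H\"older's inequality, (I2) and (I3),
\[ \|\xi^{(j)}_i\|_4\le\|\xi^{(j)}_i\|_8\,\P(\xi^{(j)}_i\ne0)^{1/8}\le aT_j^{2-\beta/8}=aT_j^{-2\nu^2}. \]
Hence $\|d^{(j+1)}_k\|_4\le aT_j^{\nu-1-2\nu^2}\le a/T_{j+1}$. Also $\|d^{(0)}_k\|_4\le aT_0$. Put $\wh K=\wh K^{(J)}$, $Z=-e^{(J)}_1$, and $R_k=F^{(J)}_i-F^{(J)}_1$ for $k$ in the $i$th $J$-block. The identity in \eqref{eq:decomp} follows from $K_1=F_1^{(J)}+e_1^{(J)}$ and $e^{(J)}_k=\sum_{j\le J}d^{(j)}_k$. The second formula also gives $\|Z\|_4\le\fC$. Finally, $T_J^{\nu^2}=T_{J+2}>n$ implies $\|R_k\|_4\le n\cdot an^{-2}$.
\end{proof}

\end{document}
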